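# Partial reputation in equilibrium: diverse memories and noisy samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

When will skeptical followers take a few samples of a leader's past at face value? We study a patient leader who is committed to an i.i.d. mixture only with some prior probability. Each Bayesian follower sees $N$ undated actions sampled from a recent window, and does not know the calendar time. Window lengths vary across followers. The answer turns on $\kappa$, the largest share of followers whose window lengths lie within a factor $N$ of one another.

Let $N$ grow, with all windows longer than an absolute constant. Equilibrium payoffs converge to the mixed Stackelberg payoff in every regular game, under every full-support commitment prior and whatever other leader types are present, if and only if $\kappa\to0$. In one fixed $2\times3$ game, for large $N$ and small commitment probability $\theta$, our bound on how often a commitment is misread is tight up to constants for every such population. In that game, even without other types, reputation can collapse completely if the window lengths occupy at most $1/\theta$ octaves, or if followers see exact action counts. The sampling noise that makes a commitment fragile also protects its credibility.

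## 1 Introduction

A leader profits from a mixed commitment only if followers can learn it and are willing to believe in it. Muthukumar and Sahai [2017, 2019] studied the first requirement. Their follower sees $N$ plays and best responds to the empirical frequency. If the desired best-response region has an interior, a slightly cautious commitment earns the Stackelberg payoff up to $\widetilde{\mathcal O}(1/\sqrt N)$, and no commitment earns much more.

They took the second requirement as given: the leader must play i.i.d., and the follower never doubts it. But a leader who is free to shape her history can make it say nothing about today, and a rational follower knows this.

We remove both assumptions and keep the $N$ undated samples. Our main contribution is a necessary and sufficient condition for the Stackelberg prediction to survive in equilibrium, robustly to the other types that followers may suspect. The condition concerns the followers as a population. A follower with memory $s$ can be misled only by fluctuations on time scales between roughly $s/N$ and $s$, and any history has a bounded amount of fluctuation to spread over all scales. Diverse memories therefore protect the population, while larger samples expose each follower to more scales.

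**Related work** Fudenberg and Levine [1989, 1992] showed that a patient leader secures her commitment payoff in every equilibrium, whatever other types are present. Gossner [2011] gave an entropy proof. These arguments need followers to see what their predecessors saw, which fails here. With full histories, reputations can also be impermanent (Cripps et al. [2004]) and behavior indeterminate (Li and Pei [2021]).

The closest models have bounded memory and unknown calendar time. Liu and Skrzypacz [2014] reveal the most recent actions in order. Pei [2023] reveals only their counts, and proves a reputation theorem for monotone-supermodular games. Both treat pure commitments and a common memory length. In Jehiel and Samuelson [2012], followers wrongly assume that all types are stationary. To our knowledge, no earlier reputation theorem covers general games and mixed commitments with finitely many undated samples.

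The idea that every sequence is predictable at most time scales is due to Drucker [2013]; see also Feige et al. [2017] and Qiao and Valiant [2019]. Related multiscale ideas drive recent algorithms for swap regret (Dagan et al. [2024], Peng and Rubinstein [2024]) and calibration (Peng [2025], Fishelson and Mohri [2026]). Our Lemma 1 is an estimate of this kind. Those papers design a learner, whereas our followers are Bayesians whose beliefs are set in equilibrium. The equilibrium results, the dependence on $N$ and the matching constructions are our contribution.

**Problem formulation** The leader and follower have payoff matrices $A,B\in[0,1]^{m\times n}$, with columns $\mathbf a_j,\mathbf b_j$ and $m\ge2$. The follower's regret from playing $j$ against $\mathbf x\in\Delta_m$ is
$$r(\mathbf x,j):=\max_{j'}\langle\mathbf x,\mathbf b_{j'}\rangle-\langle\mathbf x,\mathbf b_j\rangle .$$
The *Stackelberg payoff* is $f^*_\infty:=\max\{\langle\mathbf x,\mathbf a_j\rangle:r(\mathbf x,j)=0\}$. The game is *regular* if, for some maximizing pair $(\mathbf x^*,j^*)$, the action $j^*$ is the unique best response to some mixture.

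Rounds $t\ge1$ carry weights $q_1\ge q_2\ge\dots\ge0$ that sum to one. This covers both finite horizons and discounting. In round $t$ the leader plays $I_t$ and a new follower simultaneously plays $J_t$. Actions at dates $t\le0$ are fixed arbitrarily.

The follower has a private *memory length* $S_t\sim\nu$, where $\nu$ is supported on $\{1,\dots,L\}$. He draws $N\ge2$ dates uniformly with replacement from his *window*, the preceding $S_t$ rounds. These draws are independent of all else. He observes $S_t$ and the sampled actions $Z_t$. He observes neither the dates nor $t$, on which his prior is $q$. The quantity $\delta:=Lq_1$ measures the leader's impatience relative to the longest memory.

The leader privately knows her type:

- A *committed* type $\mathbf x$ plays i.i.d. from $\mathbf x$. These types have prior $\mu$, a sub-probability measure on $\Delta_m$.
- The *strategic* type has probability $p$ and maximizes $U:=\mathbb E\sum_tq_tA_{I_tJ_t}$.
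- Any remaining probability goes to *other* types, which follow arbitrary fixed strategies.

In an *equilibrium* the strategic type's strategy is optimal, and followers best respond to the conditional law of $I_t$ given $(S_t,Z_t)$. Equilibria exist by the usual fixed-point argument.

Probabilities below refer to a random type and a round $t\sim q$, and we drop the subscript $t$. Let $\mathbf X$ be the frequency of actions in the window and $\widehat{\mathbf X}$ their frequency in the sample. Finally, define
$$\Psi(M):=\text{the largest }\nu\text{-mass of a union of }\lceil M\rceil\text{ intervals of the form }[s,Ns],\qquad\kappa:=\Psi(1).$$
Note that $\Psi(aM)\le\lceil a\rceil\Psi(M)$. The letters $c,C$ denote positive absolute constants that may change between uses.

## 2 Main results (shown through an example and theorems)

Proofs are in Appendix A. We illustrate the results with one $2\times3$ game.

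**The running example** The leader plays $0$ or $1$, and we identify a mixture with its probability $x$ of playing $1$. The follower plays Low, Trust or High, and earns $\frac{1+\eta-I}2$, $\frac12$ or $\frac{1+I-2\eta}2$ respectively. Here $\eta\le1/30$ is an absolute constant, fixed in Appendix A.5. Thus Trust is a best response exactly on $[\eta,2\eta]$.

Unless stated otherwise, the leader earns $1$ if trusted and $0$ otherwise, so $f^*_\infty=1$. Committed types are uniform on $[0,1]$ and have total probability $\theta$. We write $\mathcal C_0:=[4\eta/3,5\eta/3]$.

Suppose that all followers have memory $s$, there are no other types, and the strategic leader alternates $s+1$ zeros with $s+1$ ones. After the initial rounds, the number of ones in the window is uniform on $\{0,\dots,s\}$, exactly as for a random committed type. Yet it is independent of her current action. If $\theta\le1/2$ and $\delta$ is small, nobody trusts after any sample, so her strategy is optimal and she earns zero. No sample size repairs this.

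**Skeptical followers take their samples at face value** With diverse memories, the empirical best response that Muthukumar and Sahai assumed becomes an approximate consequence of rationality. For $\gamma,\mu_0\in(0,1]$ and a sufficiently large $C$, put
$$\varepsilon(\gamma,\mu_0):=2\Psi\Big(\frac{Cm}{\gamma^2\mu_0}\Big)+\frac{C}{\gamma\mu_0}\big(ne^{-N\gamma^2/8}+\delta\big).$$

**Theorem 1.** *Suppose that followers best respond to their beliefs, while non-committed types play arbitrarily. For every set $G$ of types with prior probability $\mu_0>0$,*
$$\Pr\big[r(\widehat{\mathbf X},J)\ge\gamma\mid G\big]\le\varepsilon(\gamma,\mu_0).$$

**Stackelberg payoffs in every equilibrium** The strategic leader can imitate a robust commitment, and she cannot do much better.

**Theorem 2.** *Let $p>0$. The following hold in every equilibrium.*

*(a) Suppose that $\mu(\mathcal C)>0$ and that $\langle\mathbf x,\mathbf b_j-\mathbf b_{j'}\rangle\ge2\gamma$ for all $\mathbf x\in\mathcal C$ and $j'\ne j$. Then*
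$$\Pr[J\ne j\mid\mathcal C]\le\varepsilon(\gamma,\mu(\mathcal C)),\qquad U\ge\inf_{\mathbf x\in\mathcal C}\langle\mathbf x,\mathbf a_j\rangle-\varepsilon(\gamma,\mu(\mathcal C)).$$

*(b) For a constant $C_{A,B}$ depending only on the game,*
$$U\le f^*_\infty+\frac{C_{A,B}}p\big(N^{-1/2}+\sqrt\kappa+\delta\big).$$

**Corollary 1.** *Let the game be regular, let $p>0$, and let $\mu$ have a density bounded away from zero. If $\kappa,\delta\le N^{-m}$, then in every equilibrium*
$$f^*_\infty-\mathcal O\Big(\sqrt{\tfrac{\log N}N}\Big)\le U\le f^*_\infty+\mathcal O\Big(\tfrac1{\sqrt N}\Big).$$
*If the maximizing pair $(\mathbf x^*,j^*)$ is unique, then also*
$$\mathbb E\big[\|\mathbf X-\mathbf x^*\|_1+\mathbb 1\{J\ne j^*\}\mid\text{strategic}\big]=\mathcal O\Big(\sqrt{\tfrac{\log N}N}\Big).$$
*The implied constants depend only on the game, $p$ and $\mu$.*

Both rates of Muthukumar and Sahai thus hold for a leader who is free to deviate. When the optimum is unique, she actually plays the Stackelberg frequencies.

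Under discounting her reputation is also permanent. After any history she can begin imitating afresh, and $L$ rounds later the past is forgotten. So the payoff bound in Theorem 2(a), less $2\delta$, holds for her continuation payoff at every history reached with positive probability.

**The condition on memories is sharp** In the running example, Theorem 2(a) bounds the probability that a commitment in $\mathcal C_0$ is misread by
$$C\Psi(1/\theta)+C(e^{-cN}+\delta)/\theta .$$
The main term is attained for every population whose memories exceed a constant.

**Theorem 3.** *In the running example, suppose that $p\le\theta\le c$, $N\ge C\log^2(1/\theta)$, $\delta\le\theta$, and all memory lengths are at least $C$. There is one other type, carrying the remaining probability, such that best-responding followers satisfy*
$$\Pr[J=\mathrm{High}\mid\mathcal C_0]\ge c\,\Psi(1/\theta),$$
*whatever the strategic type does.*

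For instance, if memories are spread evenly over $K$ consecutive powers of two, then $\Psi(1/\theta)$ has order $\min\{1,\log N/(\theta K)\}$. Larger samples eventually make this population *worse* at recognizing a commitment. Moreover, no population can make the worst-case misreading probability a small constant unless $L\ge N^{c/\theta}$.

**Corollary 2.** *Consider a sequence of choices of $(N,\nu,q)$ with $N\to\infty$, $\delta\to0$ and all memory lengths at least $C$. The following are equivalent.*

1. *$\kappa\to0$.*
2. *For every regular game, every $p>0$ and every $\mu$ with full support, $U\to f^*_\infty$, uniformly over the strategies of other types and over equilibria.*

**Collapse without other types** Theorem 3 uses a type who obfuscates for no reason. The strategic leader can fill that role herself in equilibrium. An *octave* is an interval $[2^h,2^{h+1})$. We write $N=\infty$ when followers see exact action counts, as in Pei [2023].

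**Theorem 4.** *In the running example, let $p=1-\theta$ and let all memory lengths be at least $C$. Suppose that either*

*(a) $\theta\le1/2$, $N\ge C\log(1/\theta)$, and the support of $\nu$ meets at most $1/\theta$ octaves; or*

*(b) $\theta\le c$ and $N=\infty$, with no further restriction on $\nu$.*

*If $\delta$ is sufficiently small given $\nu,N,\theta$, there is an equilibrium in which no follower ever trusts. In it $U=0$, although $f^*_\infty=1$.*

Reputation in this game therefore needs both diversity and noise. One gap remains when there are no other types and $N$ is finite. For memories spread evenly over $K$ octaves and $N\ge C\log(1/\theta)$, a patient leader's reputation is secure if $K\gg(\log N)/\theta$ and can collapse if $K\le1/\theta$. We show that the factor $\log N$ is needed when other types are allowed, but do not determine whether it is needed without them.

## A Proofs

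Write $\mathbb E_s$ and $\Pr_s$ for conditioning on $S=s$, and $\mathbf e_i$ for the $i$th basis vector. Given $S$ and $\mathbf X$, the sample is i.i.d. from $\mathbf X$ and is independent of $I$ and of the type. We assume $\delta\le1$, since the bounds are otherwise trivial. Note that $\Pr[t\le L]\le\delta$. *Band* $h\ge0$ is the interval $[N^h,N^{h+1})$.

### A.1 A history can mislead only a few bands

**Lemma 1.** *For any law of play there are numbers $D_h\ge0$ with $\sum_hD_h\le Cm$ such that the following holds. For every memory length $s$ in band $h$ and every $\psi:[m]^N\to[-1,1]^m$,*
$$\big|\mathbb E_s\langle\mathbf e_I-\mathbf X,\psi(Z)\rangle\big|\le\sqrt{D_h\big(\mathbb E_s\|\psi(Z)\|_\infty^2+\delta\big)}+4\delta .$$

*Proof.* Both expectations depend only on the law of the action sequence, so we may draw all samples afresh.

First take a fixed $T$-periodic sequence, with $t$ uniform over a period. Let $\mathbf x_t$ be its window frequency, and put
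$$\mathbf u_t=\mathbf e_{I_t}-\mathbf x_t,\qquad\mathbf g_t=\mathbb E[\psi(Z_t)\mid t],\qquad V=\mathbb E\|\psi(Z_t)\|_2^2 .$$
Expand $\mathbf e_{I_t},\mathbf u_t,\mathbf g_t$ in discrete Fourier series with frequencies $\omega\in(-\pi,\pi]$, and write $\tilde{\mathbf e},\tilde{\mathbf u},\tilde{\mathbf g}$ for the coefficients. For $\tau=1,2,4,\dots$, let $E_\tau$ and $G_\tau$ be the sums of $\|\tilde{\mathbf e}(\omega)\|_2^2$ and $\|\tilde{\mathbf g}(\omega)\|_2^2$ over the shell $\pi/2<\tau|\omega|\le\pi$. The shells partition the nonzero frequencies. By Parseval's identity, $\sum E_\tau\le1$ and $\sum G_\tau\le V$.

Slow fluctuations do not mislead. Indeed,
$$\tilde{\mathbf u}(\omega)=\Big(1-\frac1s\sum_{v=1}^se^{-\mathrm i\omega v}\Big)\tilde{\mathbf e}(\omega).$$
So $\tilde{\mathbf u}(0)=0$, and on shell $\tau$ we have $\|\tilde{\mathbf u}\|_2\le\pi\min\{1,s/\tau\}\|\tilde{\mathbf e}\|_2$.

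Fast fluctuations are not seen. The samples $Z_t$ and $Z_{t+\tau}$ can be coupled to agree except with probability $N\tau/s$. By Cauchy–Schwarz, $\mathbb E\|\mathbf g_{t+\tau}-\mathbf g_t\|_2^2\le4VN\tau/s$. Since $|1-e^{\mathrm i\tau\omega}|^2\ge2$ on shell $\tau$, we get $G_\tau\le2VN\tau/s$. Hence
$$\sum_\tau\max\{1,\sqrt{s/(N\tau)}\}\,G_\tau\le V+2V\sum_{\tau<s/N}\sqrt{N\tau/s}\le8V .$$

Parseval's identity and weighted Cauchy–Schwarz now give
$$|\mathbb E\langle\mathbf u_t,\mathbf g_t\rangle|^2\le8\pi^2V\sum_\tau\phi(s/\tau)E_\tau,\qquad\phi(y):=\min\{y^2,1,\sqrt{N/y}\}.$$
Define $D_h:=8\pi^2m\sum_\tau E_\tau\sup_{s\in\text{band }h}\phi(s/\tau)$. The function $\phi$ equals one on $[1,N]$ and decays geometrically from band to band outside it. So $\sum_hD_h\le Cm$. Since $V\le m\,\mathbb E\|\psi(Z_t)\|_\infty^2$, the claim holds for periodic sequences, without the $\delta$ terms.

For general play, draw $T$ independently with $\Pr[T=v]=v(q_v-q_{v+1})$, and then draw $t$ uniformly from $\{1,\dots,T\}$. This gives $t\sim q$. Replace the play by the periodic extension of $(I_1,\dots,I_T)$. The window and the current action are unchanged unless $t\le L$. So the two expectations in the lemma change by at most $4\delta$ and $\delta$. Apply the periodic case to each realization, average the numbers $D_h$, and use Cauchy–Schwarz. ∎

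Averaging the lemma over $S$ and using Jensen's inequality, any family of tests $\psi_s$ with values in $[-1,1]^m$ satisfies
$$\big|\mathbb E\langle\mathbf e_I-\mathbf X,\psi_S(Z)\rangle\big|\le\varepsilon_1:=C\sqrt{m\kappa}+4\delta.\tag{1}$$

### A.2 Proofs of Theorems 1 and 2

Let $\widehat J$ be a best response to $\widehat{\mathbf X}$.

*Proof of Theorem 1.* Fix $s$ in band $h$. Let $\mathcal E$ be the event $r(\widehat{\mathbf X},J)\ge\gamma$, and put
$$\alpha=\Pr\nolimits_s[\mathcal E],\qquad\psi(Z)=\mathbb E_s[\mathbb 1_{\mathcal E}(\mathbf b_{\widehat J}-\mathbf b_J)\mid Z].$$
Then $\mathbb E_s\|\psi(Z)\|_\infty^2\le\alpha$. Because $J$ is a best response to the follower's belief, $\mathbb E_s\langle\mathbf e_I,\psi(Z)\rangle\le0$.

By Hoeffding's inequality, $|\langle\widehat{\mathbf X}-\mathbf X,\mathbf b_j\rangle|\le\gamma/4$ for all $j$, except with probability $\xi:=2ne^{-N\gamma^2/8}$. When this holds, $\mathcal E$ implies $\langle\mathbf X,\mathbf b_{\widehat J}-\mathbf b_J\rangle\ge\gamma/2$. Thus $\mathbb E_s\langle\mathbf X,\psi(Z)\rangle\ge\gamma\alpha/2-2\xi$. Lemma 1 gives
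$$\frac{\gamma\alpha}2\le\sqrt{D_h(\alpha+\delta)}+4\delta+2\xi\le\frac{\gamma(\alpha+\delta)}4+\frac{D_h}\gamma+4\delta+2\xi,$$
so $\alpha\le4D_h/\gamma^2+C(\xi+\delta)/\gamma$.

The type is independent of $S$, so $\Pr_s[\mathcal E\mid G]\le\min\{1,\alpha/\mu_0\}$. The numbers $y_h:=\min\{1,4D_h/(\gamma^2\mu_0)\}$ lie in $[0,1]$ and sum to at most $M:=Cm/(\gamma^2\mu_0)$. Therefore $\sum_h\nu(\text{band }h)\,y_h$ is at most the mass of the $\lceil M\rceil$ heaviest bands, which is at most $\Psi(M)$. We conclude that
$$\Pr[\mathcal E\mid G]\le\Psi(M)+\frac{C(\xi+\delta)}{\gamma\mu_0}.\tag{2}$$
This proves the theorem. ∎

*Proof of Theorem 2(a).* Fix a committed type $\mathbf x\in\mathcal C$, and suppose that $S\ge N$ and $t>L$. Apply Hoeffding's inequality to the window and then to the sample. Except with probability $2\xi$, we have $|\langle\widehat{\mathbf X}-\mathbf x,\mathbf b_{j'}\rangle|\le\gamma/2$ for all $j'$. In that case $J\ne j$ implies $\mathcal E$.

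The excluded cases have probability at most $\kappa+\delta$. Together with (2), this bounds $\Pr[J\ne j\mid\mathcal C]$. The strategic leader can draw a type from $\mu$ conditioned on $\mathcal C$ and imitate it, which gives the payoff bound. ∎

*Proof of Theorem 2(b).* Hoffman [1952] showed that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Apply this to each nonempty best-response region. If $j$ is never a best response, then $r(\cdot,j)$ is bounded away from zero. Hence there is a constant $H$, depending only on the game, with
$$\langle\mathbf x,\mathbf a_j\rangle\le f^*_\infty+H\,r(\mathbf x,j)\quad\text{for all }\mathbf x,j.\tag{3}$$

We have
$$\mathbb E\,r(\mathbf X,\widehat J)\le2\,\mathbb E\max_j|\langle\widehat{\mathbf X}-\mathbf X,\mathbf b_j\rangle|\le C\sqrt{\log(2n)/N}.$$
Follower optimality and (1) give $\mathbb E\langle\mathbf X,\mathbf b_{\widehat J}-\mathbf b_J\rangle\le\varepsilon_1$. Since regret is nonnegative,
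$$\mathbb E[r(\mathbf X,J)\mid\text{strategic}]\le\frac{C\sqrt{\log(2n)/N}+\varepsilon_1}p.\tag{4}$$
Applying (1) to the strategic type's own law of play gives
$$\big|U-\mathbb E[\langle\mathbf X,\mathbf a_J\rangle\mid\text{strategic}]\big|\le\varepsilon_1.\tag{5}$$
Combining (3), (4) and (5) proves the claim. ∎

### A.3 Proof of Theorem 3

In the running example, let $k$ denote the number of ones in the window.

**Lemma 2.** *Suppose that the ones of a stationary binary process are grouped into disjoint blocks of $\ell$ consecutive rounds, and that the law of the block pattern is invariant under time reversal. If $\ell$ does not divide $k$, then $\Pr[I=1\mid k]\ge1/2$.*

*Proof.* Some block straddles an end of the window. Time reversal exchanges the two ends and preserves $k$. So, given $k$, a block straddles the recent end with probability at least $1/2$. Such a block contains the current round. ∎

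**Choosing the scales** Let $s_0$ be the large constant that bounds memory lengths from below. The hypotheses let us assume that $N$ exceeds any given constant.

Cut the memory lengths into cells $[N^{h/4},N^{(h+1)/4})$. Each interval $[s,Ns]$ meets at most five cells. Let $K=\lfloor c_0/\theta\rfloor\ge1$, where $c_0$ is a small constant fixed below. We can choose $K$ cells whose indices are congruent modulo 3 and whose total mass is at least $c\Psi(1/\theta)$. It suffices to prove $\Pr_s[J=\mathrm{High}\mid\mathcal C_0]\ge c$ for each memory length $s$ in these cells.

For each chosen cell, let $\sigma$ be the larger of $s_0$ and its left endpoint. Its memory lengths lie in $[\sigma,\sigma N^{1/4}]$, and successive values of $\sigma$ differ by a factor of at least $N^{1/2}$.

**The obfuscating type** For each $\sigma$, put
$$\ell=\lfloor\eta\sigma/10\rfloor,\qquad R=2\lceil\sigma N^{1/4}/\ell\rceil,\qquad\Lambda=12R\ell/\eta .$$
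Draw independent real numbers $d$ uniform on $[\ell,4\ell/\eta]$ and $\vartheta$ uniform on $[0,\Lambda)$. The process for $\sigma$ plays $1$ exactly at the integer times in the intervals
$$\vartheta+ud+w\Lambda+[0,\ell),\qquad u\in\{0,\dots,R-1\},\quad w\in\mathbb Z .$$
It consists of bursts of $R$ blocks and satisfies the hypotheses of Lemma 2. The other type picks one of the $K$ processes uniformly, so each has prior probability at least $1/(2K)$.

Fix a chosen cell and a memory length $s$ in it. Define
$$\mathcal K=\{k:\ 1.4\eta s\le k\le1.6\eta s,\ \ \ell/4\le(k\bmod\ell)\le3\ell/4\}.$$
Since $\ell\le\eta s/10$ and $s_0$ is large, $|\mathcal K|\ge c_1s$ for a constant $c_1>0$.

We claim that this cell's process produces each $k\in\mathcal K$ with probability at least $\eta^2/(384s)$. Write $k=a\ell+v$ with $0<v<\ell$, and note that $1\le a\le s/\ell\le R/2$. The count equals $k$ whenever the following two conditions hold.

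- The current round is the $(v+1)$th of a block that has at least $a$ predecessors in its burst.
- The spacing satisfies $\frac{s-v+\ell}{a+1}\le d\le\frac{s-v}a$.

Indeed, the window then contains those $a$ predecessors entirely and meets no earlier block. Given $d$, the first condition has probability at least $R/(2\Lambda)$. The interval in the second condition lies inside $[\ell,4\ell/\eta]$ and has length $\frac{s-k}{a(a+1)}\ge\frac{\ell^2}{4s}$. It therefore has probability at least $\eta\ell/(16s)$. Multiplying the two bounds proves the claim.

**The follower's response** Let $F$ be the set of samples for which $\widehat X$ lies in $[\eta,2\eta]$ and is at distance at least $\ell/(8s)$ from every multiple of $\ell/s$. Put
$$\chi(z)=\mathbb 1_F(z)\Pr\nolimits_s[J\ne\mathrm{High}\mid Z=z],\qquad\bar\chi(k)=\mathbb E_s[\chi(Z)\mid k].$$
A follower avoids High only if his belief is at most $2\eta$. Thus $\mathbb E_s[\chi(Z)(I-2\eta)]\le0$. We bound the contributions to this expectation from below.

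- *This cell's process, with $\ell\nmid k$.* By Lemma 2 and the claim, the contribution is at least $\frac1{2K}\cdot\frac14\cdot\frac{\eta^2}{384s}\sum_{k\in\mathcal K}\bar\chi(k)$.
- *This cell's process, with $\ell\mid k$.* Since $\ell/s\ge cN^{-1/4}$, Hoeffding's inequality shows that $F$ has conditional probability at most $2e^{-c\sqrt N}$.
- *Processes with larger $\sigma$.* Their block length exceeds $s$. If $k=0$ the sample is not in $F$, and otherwise Lemma 2 applies. The contribution is nonnegative.
- *Processes with smaller $\sigma$.* Their parameters $\ell',R',\Lambda'$ satisfy $\Lambda'\le s$. The window meets at most $3s/\Lambda'$ copies of each of the $R'$ blocks, so $X\le3R'\ell'/\Lambda'=\eta/4$. Hence $F$ has conditional probability at most $e^{-cN}$.
- *The remainder.* The committed and strategic types contribute at least $-2\theta$. The rounds $t\le L$ change the total by at most $2\delta$.

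Under the hypotheses, all negative terms together have size at most $C\theta$. Hence
$$\frac1s\sum_{k\in\mathcal K}\bar\chi(k)\le CK\theta\le Cc_0 .$$
Choose $c_0$ so that $\bar\chi$ averages at most $1/2$ over $\mathcal K$.

Given $k\in\mathcal K$, the sample lies in $F$ with probability at least $0.9$, again by Hoeffding's inequality. So for $k$ uniform on $\mathcal K$, the follower plays High with probability at least $0.4$.

For a random committed type and $t>L$, the count is uniform on $\{0,\dots,s\}$. Given $k$, the type has law $\mathrm{Beta}(k+1,s-k+1)$ and is independent of the sample. For $k\in\mathcal K$ it lies in $\mathcal C_0$ with probability at least $3/4$, by Chebyshev's inequality and $s\ge s_0$. Therefore
$$\Pr\nolimits_s[J=\mathrm{High}\mid\mathcal C_0]\ge(1-\delta)\,\frac{|\mathcal K|}{s+1}\cdot0.4\cdot\frac34\ge c.\qquad∎$$

### A.4 Proofs of the corollaries

Regularity gives $\gamma_0>0$ and a relatively open ball $\mathcal B\subset\Delta_m$ on which $j^*$ beats every other response by at least $2\gamma_0$. For $\beta\in(0,1]$, put $\mathcal C_\beta=(1-\beta)\mathbf x^*+\beta\mathcal B$. On this set $j^*$ wins by at least $2\beta\gamma_0$ and pays the leader at least $f^*_\infty-\beta$. Theorem 2(a) gives
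$$U\ge f^*_\infty-\beta-\varepsilon(\beta\gamma_0,\mu(\mathcal C_\beta)).\tag{6}$$

*Proof of Corollary 1.* Here $\mu(\mathcal C_\beta)=\Omega(\beta^{m-1})$, so the last term of (6) is
$$\mathcal O\big(\kappa\beta^{-m-1}+\beta^{-m}(e^{-N\beta^2\gamma_0^2/8}+\delta)\big).$$
Take $\beta$ to be a large multiple of $\sqrt{\log N/N}$. Then this term is $\mathcal O(\beta)$, which proves the lower bound. The upper bound is Theorem 2(b).

If the maximizing pair is unique, Hoffman's bound for $j=j^*$ and compactness for $j\ne j^*$ give a constant $H'$ with
$$\|\mathbf x-\mathbf x^*\|_1+\mathbb 1\{j\ne j^*\}\le H'\big[r(\mathbf x,j)+(f^*_\infty-\langle\mathbf x,\mathbf a_j\rangle)_+\big].$$
By (3), the positive part is at most $f^*_\infty-\langle\mathbf x,\mathbf a_j\rangle+Hr(\mathbf x,j)$. Take expectations at $(\mathbf X,J)$ given the strategic type, and use (4), (5) and the lower bound on $U$. ∎

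*Proof of Corollary 2.* Suppose that $\kappa\to0$. For each fixed $\beta$, full support gives $\mu(\mathcal C_\beta)>0$, so the last term of (6) vanishes. Theorem 2(b) supplies the upper bound. Neither estimate depends on the other types or on the equilibrium.

Conversely, suppose that $\kappa$ stays away from zero along a subsequence. Use the running example with $p=\theta$ a small constant, but give the leader the payoff
$$\tfrac12+\tfrac12(2\eta-I)\,\mathbb 1\{J=\mathrm{High}\}.$$
This game is regular and has $f^*_\infty=1/2$. Theorem 3 does not involve the leader's payoffs, so it applies eventually. By imitating a random type in $\mathcal C_0$, the strategic leader earns at least
$$\tfrac12+\tfrac\eta6\Pr[J=\mathrm{High}\mid\mathcal C_0]\ge\tfrac12+c\kappa$$
in every equilibrium. ∎

### A.5 Proof of Theorem 4

It suffices to find a stationary process for the strategic type under which, ignoring rounds $t\le L$, every belief lies outside $[\eta,2\eta]$. There are finitely many observations, and the committed types give each one positive probability. So beliefs remain outside this interval when $\delta$ is small. Then nobody trusts, all strategies earn zero, and the process is optimal for the leader.

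For a random committed type, the count $k$ is uniform on $\{0,\dots,s\}$ and $\Pr[I=1\mid k]=(k+1)/(s+2)$.

**Part (a)** For each occupied octave $[2^h,2^{h+1})$, take the stationary symmetric Markov chain on $\{0,1\}$ with switching probability $\lambda=2^{-h-3}$. The leader picks one of these $K\le1/\theta$ chains uniformly. Rescale the prior so that each chain has mass one. The committed types then have mass at most two.

Fix a memory length $s$, and put $\rho=\lambda/(1-\lambda)$. A window has probability $\frac12(1-\lambda)^{s-1}\rho^{\#\text{switches}}$.

*Counts $k\ge s/10$.* Multiply the weight of each window whose first and last letters differ by $\rho\le1$. The new weights are invariant under cyclic rotation. Under them, the last letter is $1$ with probability $k/s$, given $k$.

The weight that was removed is split equally, by reversal, between windows ending in $0$ and in $1$. Hence the true conditional probability that the last letter is $1$ lies between $k/s$ and $1/2$. One more step of the chain only moves it toward $1/2$. The committed types also predict a value between $k/s$ and $1/2$. So $\Pr[I=1\mid k]\ge1/10$.

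*Counts $1\le k<s/10$.* A window with $u+1$ runs of ones has $u$, $u+1$ or $u+2$ runs of zeros. Counting compositions, the sum of $\rho^{\#\text{switches}}$ over windows with count $k$ is at most
$$\rho\sum_{u\ge0}\frac{(k\rho)^u}{u!}\Big[\frac{(s\rho)^{u-1}}{(u-1)!}+\frac{2(s\rho)^u}{u!}+\frac{(s\rho)^{u+1}}{(u+1)!}\Big]\le7\rho\,e^{4k\rho+s\rho/4}.$$
Here the first term in the bracket is zero for $u=0$, and we used $y^v/v!\le4^ve^{y/4}$.

As $\rho\le8\lambda/7$, a chain produces $k$ with probability at most $8\lambda e^{-\lambda s/4}$. The values of $\lambda$ are distinct powers of two. So the total mass of the count $k$, including the committed types, is at most $C/s$.

The chain for the octave of $s$ has $1/8\le\lambda s<1/4$. It produces the window $0^{s-k}1^k$, followed by $I=1$, with probability at least $3/(64s)$. Hence $\Pr[I=1\mid k]\ge c_2$ for an absolute constant $c_2>0$.

We now fix $\eta:=\frac13\min\{c_2,\frac1{10}\}$. A sample containing a $1$ comes from a window with $k\ge1$, so it gives a belief of at least $3\eta$.

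*The all-zero sample.* This sample has mass at least $3/8$, from the chain for the octave of $s$. Splitting by $k=0$, $1\le k<s/10$ and $k\ge s/10$, its mass jointly with $I=1$ is at most
$$\frac Cs+\frac Cs\sum_{1\le k<s/10}(1-k/s)^N+(K+2)\,0.9^N\le\frac Cs+\frac CN+(K+2)\,0.9^N .$$
Under the hypotheses, the resulting belief is below $\eta$.

**Part (b)** We mix three processes, none of which depends on $s$. Put $Q=\lceil4/\eta\rceil$ and $\ell=\lceil8/\eta\rceil$, and take the lower bound on memory lengths large relative to both.

*The low process.* Mark every $Q$th round, with a uniformly random phase. Draw $y$ uniformly from $[0,1]$. Play independent Bernoulli$(y)$ actions at marked rounds and $0$ elsewhere. Given the number of marked rounds in the window, the count is uniform between zero and that number.

So the possible counts are $k\le\lceil s/Q\rceil$, and each has probability at least $1/(3s)$. If the current round is marked, the window contains $f=\lfloor s/Q\rfloor$ marked rounds. Hence
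$$\Pr[I=1\mid k]\le\frac1Q\cdot\frac{f+2}{f+1}\le\frac3{2Q}<\frac\eta2 .$$

*The high process.* Use the same construction with period $2$, and exchange the letters. The possible counts are $k\ge\lfloor s/2\rfloor$. Each has probability at least $1/(3s)$ and gives $\Pr[I=1\mid k]\ge1/4$.

*The middle process.* Given $y$, concatenate independent pieces. Each piece is a block $1^\ell$ with probability $y$, and a single $0$ otherwise. Take the stationary version of this process. Give $y$ a density on $[0,1]$ proportional to the mean piece length $1+(\ell-1)y$.

A window consists of $a$ complete blocks, $u=s-k$ zeros, and $v\in\{0,1,2\}$ partial blocks at its ends. Fix the two end lengths, which lie in $\{0,\dots,\ell-1\}$. Up to the common factor $2/(\ell+1)$, this configuration has probability
$$\binom{a+u}a\int_0^1y^{a+v}(1-y)^u\,dy=\frac1{a+u+1}\prod_{i=1}^v\frac{a+i}{a+u+1+i}.\tag{7}$$
Thus every count has probability at most $C/s$.

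Now let $s/Q<k<s/2$. A configuration with $v\le1$ shows that $k$ has probability at least $c/s$. If $\ell\nmid k$, Lemma 2 gives $\Pr[I=1\mid k]\ge1/2$.

If instead $k=a\ell$, then $a\ge1$ and $u>a\ell$. The configuration with no partial block is followed by $1$ with probability $\frac{a+1}{a+u+2}\le\frac2\ell$. There are $\ell-1$ other configurations, each with $a-1$ complete blocks and two partial ones. By (7), each has relative weight $\frac{a(a+1)}{(a+u)(a+u+2)}\le\frac2{\ell^2}$. So $\Pr[I=1\mid k]\le4/\ell\le\eta/2$.

*Mixing.* The leader uses the middle process with a small constant probability $\zeta$, and otherwise uses the low or high process with equal probability. First choose $\zeta$ small enough, and then $\theta$ small enough relative to $\zeta$.

Each of the three processes then dominates all remaining mass on its own range of counts, uniformly in $s$. Beliefs are below $\eta$ on the low range and above $2\eta$ on the high range. Between these ranges they are below $\eta$ at multiples of $\ell$ and above $2\eta$ elsewhere. ∎
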